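# The size and depth of a streaming cover tree that separates only siblings

Claude

*Autonomous unpublished manuscript*

## Abstract

The damped cover tree selects landmarks for kernel regression from a data stream. Its nodes at level $l$ are meant to be $2^{-l}$-separated, but the insertion procedure enforces this only between siblings. We ask whether the tree still reflects the dimension of the data.

The answer depends on how a point chooses among several children that cover it. Suppose it follows the oldest, and the data lie on a $d$-dimensional manifold. Then, for every arrival order, level $l$ has $O(2^{dl})$ nodes and a ball of radius $2^{-l}$ contains $O(l^d)$ of them. Both orders are sharp. If the point follows the nearest child, level $l$ can have $(5/2)^l$ nodes on the real line.

For independent samples from any compactly supported distribution on $\mathbb R^D$, we deduce that the depth of the tree recovers the local dimension almost everywhere. For bounded densities on manifolds we find the height to second order, which is the first order at which damping has an effect.

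## 1 Introduction

A cover tree [2] organizes a point cloud into levels of increasing resolution. The nodes at level $l$ cover the data at scale $r_l=2^{-l}$ and are more than $r_l$ apart. Because of this separation, a level is no larger than a packing of the data, and a search meets few nodes on each level.

Maintaining separation across a whole level requires a search along many branches. A cheaper procedure follows a single branch and compares a new point only with its prospective siblings. This is done in the simplified cover tree of Izbicki and Shelton [6]. It is also done in the damped cover tree (DCT), which Oslandsbotn, Kereta, Naumova, Freund and Cloninger [1] use for sub-sampling in their streaming regression algorithm StreaMRAK.

In [1], separation across the level is stated as an invariant, while the insertion algorithm checks only siblings. Nodes with different parents can therefore be arbitrarily close. Each of them grows its own subtree, so the duplication could compound from level to level and inflate the growth rate of the tree. This paper determines when that happens.

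### 1.1 Setting

Points arrive one at a time from a compact set $\mathcal X\subset\mathbb R^D$, and all lie within distance $r_0=1$ of the first. Repetitions are allowed. The order is arbitrary except in Section 3.4.

**Definition 1.1** (Smooth domain). For $1\le d\le D$, we call $\mathcal X$ *$d$-smooth* if it is a compact subset of an embedded $d$-dimensional $C^1$ submanifold of $\mathbb R^D$.

Every compact set is $D$-smooth. For irregular sets we also use the covering number $\kappa_l(\mathcal X)$, the least number of balls of radius $r_l$ that cover $\mathcal X$.

**Definition 1.2** (Local dimension). The local dimension of a distribution $\mu$ at $x$ is
$$\dim_\mu(x)=\lim_{l\to\infty}-\tfrac1l\log_2\mu(B(x,r_l)),$$
when the limit exists.

### 1.2 Contribution and comparison to related work

There are three contributions.

- **(C1)** Sharp packing bounds for every stream when points follow the oldest covering child (Theorems 3.1–3.3).
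- **(C2)** Examples showing that these bounds fail exponentially under the nearest-child rule, and that a bounded doubling constant cannot replace the Euclidean dimension (Propositions 3.4 and 3.5).
- **(C3)** The depth and height of the DCT on a random stream (Theorems 3.8 and 3.9).

Navigating nets [3], cover trees [2], net-trees [4] and compressed cover trees [5] obtain their packing bounds from separation conditions that hold across branches. With sibling separation alone, the only earlier bound we know multiplies the numbers of children along a branch. This is the approach of [1, Section 5], and it gives $5^{Dl}$ nodes at level $l$ in $\mathbb R^D$. Contribution (C1) replaces this by the optimal $O(2^{Dl})$.

One step in the proof of (C1) is the angular separation argument behind the Besicovitch covering theorem [8]. By itself it gives a local bound that is polynomial in $l$, with degree exponential in $D$. The sharp degree requires a further argument about orthogonality. Removing the polynomial factor from the total count requires a separate induction on dimension.

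Khanna and Raff [7] report that implementation details strongly affect the performance of cover trees. Contribution (C2) identifies a detail that changes the growth exponent.

For digital search trees, whose cells are fixed in advance, Pittel [9] related depth to entropy. The height of the symmetric binary digital search tree is $\log_2n+(1+o(1))\sqrt{2\log_2n}$; see [10, 11]. Contribution (C3) gives analogues in which the cells depend on the data and growth is damped.

### 1.3 Organization of the paper

Section 2 describes the tree. Section 3 states the results, and Section 4 lists what remains open. The appendices contain the algorithm, preparatory material and the longer proofs.

### 1.4 Notation

Balls $B(x,r)$ are closed and Euclidean. A node $p$ stores a point $x_p$, and $S_p$ is the set of points stored in its subtree, including $x_p$. We write $Q_l$ for the set of nodes at level $l$, with the root at level $0$. A node lies in a set if its point does. Positive constants $c,C$ may change between occurrences and never depend on the level or on the stream.

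## 2 The damped cover tree

### 2.1 Construction

The first point becomes the root. A child $q\in Q_l$ *covers* $x$ if $|x-x_q|\le r_l$. A new point descends from the root through covering children, and *stops* at the first node that has none. It then becomes a child of that node, unless the node *refuses* it because of damping.

Damping uses the running estimate $\mathrm{cf}(p)$ of the covering fraction from [1], with weight $\alpha\in(0,1)$ and threshold $\theta\in[0,1)$. A leaf refuses points while its parent's estimate is below $\theta$. Appendix A gives the update rule. We start each estimate at zero and put
$$k=\min\{j\ge0:\ 1-(1-\alpha)^j\ge\theta\}.$$
The undamped tree is the case $k=0$.

The pseudocode in [1] leaves open which covering child to follow. The *oldest-child rule* takes the one created first, as happens when children are appended to a list that is scanned from the front. The *nearest-child rule* takes the closest one. We use the oldest-child rule unless stated otherwise.

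### 2.2 Invariants

The construction maintains two properties.

- **(I1) Covering.** If $p\in Q_l$, then $S_p\subset B(x_p,r_l)$.
- **(I2) Exclusion.** If $q,q'\in Q_l$ are siblings and $q$ is older, then $S_{q'}\cap B(x_q,r_l)=\emptyset$.

For (I2), note that every point of $S_{q'}$ arrived after $q$ was created. Had $q$ covered it, it would have entered $q$ or an even older sibling.

**Lemma 2.1.** *Put $b=5^D$ and $K=b(k+1)$. Under either rule, every node $p$ satisfies the following.*

1. *It has at most $b$ children.*
2. *If it has $j$ children, they have together refused at most $kj$ points.*
3. *At most $K$ points ever stop at $p$.*
4. *If it has a grandchild, its children have together refused at least $k$ points.*

*Proof.* Siblings at level $l$ are more than $r_l$ apart and lie in a ball of radius $2r_l$, so Lemma B.1 gives (1). The estimate $\mathrm{cf}(p)$ decreases only when $p$ gains a child, and $k$ refusals with no decrease between them raise it to at least $\theta$. This gives (2). Thus a node refuses at most $kb$ points and accepts at most $b$, which gives (3). After $j$ refusals we have $\mathrm{cf}(p)\le1-(1-\alpha)^j$, which gives (4). ∎

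Damping does not restrict which finite trees can occur, since a stream can repeat each point until it is accepted. We therefore ignore it when constructing examples.

## 3 Analysis

We first bound the number of nodes for arbitrary streams, then examine the hypotheses, and finally turn to random streams.

### 3.1 Packing bounds

The next two theorems use only (I1) and (I2). Their constants depend on $\mathcal X$, and only on $D$ when $d=D$.

**Theorem 3.1** (Local bound). *If $\mathcal X$ is $d$-smooth, every ball of radius $r_l$ contains at most $C(1+l)^d$ nodes of $Q_l$.*

**Theorem 3.2** (Global bound). *If $\mathcal X$ is $d$-smooth, then $|Q_l|\le C2^{dl}$.*

The second bound is sharp whenever $Q_l$ covers a set of positive $d$-dimensional volume at scale $r_l$. The first is also sharp.

**Theorem 3.3** (Sharpness). *For all $d,L\ge1$ and $\zeta>0$, some stream in $\mathbb R^d$ produces*
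$$\sum_{t=0}^d\binom Lt$$
*nodes of $Q_{L+1}$ in one ball of radius $\zeta$.*

Thus separation across a level can fail by an unbounded factor in one place, while the size of the whole level loses only a constant.

### 3.2 The routing rule and the ambient space

**Proposition 3.4** (Nearest-child rule).

*(a) For every $L$, some stream in $[-1,1]$ gives $|Q_L|\ge(5/2)^L$ under the nearest-child rule.*

*(b) Suppose a tree in $\mathbb R^D$ satisfies (I1), siblings at level $l$ are more than $r_l$ apart, and*
$$|y-x_q|\le|y-x_{q'}|\quad\text{for all siblings }q,q'\text{ and all }y\in S_q.\tag{3.1}$$
*Then every ball of radius $r_l$ contains at most $C_D$ nodes of $Q_l$.*

Condition (3.1) is the nearest-ancestor invariant of [6], where it is maintained by moving stored points. The nearest-child rule satisfies it automatically if no node gains a child after gaining a grandchild. The growth in (a) is therefore caused by late siblings, which take over regions that have already been refined.

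The analysis in [1] is phrased in terms of doubling dimension. Recall that the *doubling constant* of a set is the least $M$ such that each of its balls is covered by $M$ balls of half the radius. A bound on this constant does not prevent exponential duplication.

**Proposition 3.5.** *For every $L$, some stream in $\mathbb R^L$ gives $|Q_L|=2^L$ under the oldest-child rule, although its point set has $\kappa_L\le L+1$ and a doubling constant bounded independently of $L$.*

### 3.3 Time and memory requirements

**Corollary 3.6** (Memory). *After $n$ points the DCT has at least $n/(k+1)$ nodes. Its levels $0,\dots,L$ contain at most $C_D(1+L)^D\sum_{l\le L}\kappa_l(\mathcal X)$ nodes, and at most $C2^{dL}$ if $\mathcal X$ is $d$-smooth.*

*Proof.* Summing Lemma 2.1(2) over the nodes gives the first claim. The others follow from Theorem 3.1 with $d=D$, and from Theorem 3.2. ∎

Damping with fixed parameters therefore saves at most a constant factor of memory. A cap on the depth bounds the memory independently of $n$, and on smooth domains the bound has the optimal order.

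**Corollary 3.7** (Search). *Let $\mathcal X$ be $d$-smooth, let the tree have height $H$, and let $0<\varepsilon\le1$. A $(1+\varepsilon)$-approximate nearest stored neighbor of any $x$ can be found by examining $O(\varepsilon^{-d}(1+H)^{d+1})$ nodes.*

*Proof.* Descend level by level, and let $\Delta$ be the least distance from $x$ to a node examined so far. Examine the children of an examined $q\in Q_l$ only if $|x-x_q|-r_l<\Delta/(1+\varepsilon)$. By (I1), every omitted point is at distance at least $\Delta/(1+\varepsilon)$ from $x$.

Since $\Delta\le|x-x_q|$, an expanded node lies in $\mathcal X\cap B(x,(1+1/\varepsilon)r_l)$. This set is covered by $C\varepsilon^{-d}$ balls of radius $r_l$. Apply Theorem 3.1 and sum over the levels. ∎

### 3.4 Depth and height on random streams

Let the points be independent with distribution $\mu$, whose support $\mathcal X$ has diameter at most $1$. Let $\ell_n(x)$ be the level at which $x$ would stop after $n$ points have been processed. Under the oldest-child rule the path of $x$ can only be extended, so $\ell_n(x)$ is nondecreasing in $n$. Put
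$$\tau_l(x)=\min\{n:\ell_n(x)\ge l\}.$$

**Theorem 3.8** (Depth for every distribution). *Almost surely, for $\mu$-almost every $x$ and all sufficiently large $l$,*
$$l^{-2}\le\tau_l(x)\,\mu(B(x,r_l))\le2l^{D+3}.\tag{3.2}$$
*In particular, at almost every $x$ where the local dimension exists,*
$$\frac{\log_2n}{\ell_n(x)}\longrightarrow\dim_\mu(x).$$

The tree is thus shallower where the dimension is higher, as intended in [1]. The limit does not depend on $k$, so this adaptation also occurs without damping. The next theorem shows where damping does act.

**Theorem 3.9** (Height). *Suppose $\mathcal X$ is $d$-smooth and $\mu(B(x,r))\le Ar^d$ for all $x,r$. Put $h=\frac1d\log_2n$. For an independent $X\sim\mu$ and all $t\ge0$,*
$$\Pr\big(|\ell_n(X)-h|\ge t\big)\le C2^{-dt}.\tag{3.3}$$
*With probability tending to one, the height after $n$ points is*
$$H_n=h+\sqrt{\frac{2h}{k+1}}+O(\log h).$$
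*The constants depend on $\mathcal X$, $A$ and $k$.*

## 4 Outlook

Three questions remain open.

- **(O1)** Our constants grow very rapidly with dimension. What is their true size?
- **(O2)** Proposition 3.4(a) uses an adversarial order. Does Theorem 3.8 have an analogue for the nearest-child rule?
- **(O3)** Does a ball of radius $R$ contain $O((1+l+R/r_l)^d)$ nodes of $Q_l$? This would unify Theorems 3.1 and 3.2.

## Appendix A. Algorithm

The following is the insertion procedure of [1, Appendix A] in iterative form.

```
INSERT(x)
  p <- root
  while some child of p covers x:
      p <- the covering child selected by the routing rule
  if p is a leaf, p is not the root, and cf(parent(p)) < theta:
      cf(parent(p)) <- (1 - alpha) cf(parent(p)) + alpha
      discard x                                  (p refuses x)
  else:
      create a child q of p with x_q = x and cf(q) = 0
      cf(p) <- (1 - alpha) cf(p)
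```

## Appendix B. Preparatory material

**Lemma B.1.** *A subset of a ball of radius $R$ in $\mathbb R^D$ with pairwise distances at least $\delta$ has at most $(1+2R/\delta)^D$ points.*

This is the standard volume comparison.

**Definition B.2.** A set $S$ is *$(j,\eta,\rho)$-flat* if there is a $j$-dimensional linear subspace $E$ such that
$$\operatorname{dist}(x-y,E)\le\eta\max\{|x-y|,\rho\}\quad\text{for all }x,y\in S.$$
We write $\pi$ for the orthogonal projection onto $E$.

**Lemma B.3.** *If $\mathcal X$ is $d$-smooth and $\eta>0$, there is $l_0$ such that $\mathcal X\cap B(x,r_{l_0})$ is $(d,\eta,0)$-flat for every $x\in\mathcal X$. If $d=D$, one can take $l_0=0$.*

*Proof.* Near each of its points, the manifold is the graph of an $\eta$-Lipschitz map over the tangent space. Apply the Lebesgue number lemma to these neighborhoods. For $d=D$, take $E=\mathbb R^D$. ∎

## Appendix C. Proofs

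### C.1 Proof of Theorem 3.1

Denote the level by $L$. Fix $\eta=2^{-J}$ with $J$ an integer and $8D\eta\le1$, and take $l_0$ from Lemma B.3. We may assume $L>l_0+J$.

Since $|Q_{l_0}|\le b^{l_0}$, it suffices to work in the subtree of one node of $Q_{l_0}$. Its points form a $(d,\eta,0)$-flat set. Its level-$L$ nodes in the given ball are covered by at most $3^D$ balls of radius $r_L$ centered at such nodes. Hence it suffices to count in $B(o,r_L)$, where $o$ is a point of the subtree.

Call a node *active* if it is a level-$L$ node in $B(o,r_L)$ or an ancestor of one. We count the active paths from the top of the subtree to level $L-J$. The last $J$ levels contribute a factor of at most $b^J$.

**Forks.** The *principal child* of an active node is its oldest active child. A *fork* is a node with at least two active children, at a level $m\le L-J$. Let $x$ be the point of its principal child, and put $\rho=|x-o|$. By (I1) for that child and (I2) for a younger active child,
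$$|\rho-r_m|\le r_L\le\eta r_m.$$
The *direction* of the fork is the unit vector $u=(x-o)/\rho$. A path goes *straight* at the fork if it enters the principal child, and otherwise it *turns*.

Consider a deeper fork on the same path, with data $x',\rho',u'$ and $m'>m$. Then
$$\langle u,u'\rangle=\frac{\rho^2-r_m^2}{2\rho\rho'}+\frac{\rho'}{2\rho}+\frac{r_m^2-|x-x'|^2}{2\rho\rho'}.$$
The first term has absolute value at most $3r_L/(2\rho')\le2\eta$. The second lies in $[0,2^{m-m'}]$. By (I1) and (I2), the third is nonnegative if the path goes straight at the first fork and negative if it turns. Therefore
$$\text{straight: }\ \langle u,u'\rangle\ge-2\eta,\qquad\quad\text{turn: }\ \langle u,u'\rangle\le2\eta+2^{m-m'}\le\tfrac34.\tag{C.1}$$
In particular, the directions at the turns of one path are at least $1/\sqrt2$ apart. By Lemma B.1, a path has at most $4^D$ turns.

**Ordinary and exceptional forks.** Partition the active nodes into *chains*, the maximal paths that follow principal children. Call a fork *exceptional* if either of the following holds:

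- it is among the first $J$ forks of its chain;
- its direction is more than $\eta$ away from the directions of all earlier forks of its chain.

Call the other forks *ordinary*. Each chain has at most $G=J+(1+2/\eta)^D$ exceptional forks.

We claim that a path turns at no more than $d$ ordinary forks. Let $u,u'$ be the directions at two such turns, in order of depth. Before the first, the path went straight at a fork whose direction is within $\eta$ of $u$. By (C.1), $\langle u,u'\rangle\ge-3\eta$.

The second turn lies on a later chain and is preceded there by at least $J$ forks. Hence $m'-m\ge J$, and (C.1) gives $\langle u,u'\rangle\le3\eta$.

By flatness, $|\pi u|^2\ge1-\eta^2$ and $|\langle\pi u,\pi u'\rangle|\le4\eta$. Any $d+1$ such projections would have a strictly diagonally dominant Gram matrix, so they would be linearly independent in $E$. This is impossible, and the claim follows.

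**Counting.** A path is determined by its successive turns. Given the earlier turns, there are at most $bG$ choices for an exceptional turn and at most $bL$ for an ordinary one. The number of paths is therefore at most
$$\sum_{t=0}^{4^D}(2bG)^t(1+L)^d.\qquad∎$$

### C.2 Proof of Theorem 3.2

By Lemma B.3, it suffices to apply the following lemma with $j=d$ to the boundedly many nodes of a fixed level.

**Lemma C.1.** *For $0\le j\le D$ there are $\eta_j\in(0,1/8]$ and $C_j\ge1$, depending only on $j$ and $D$, with the following property. If $p\in Q_l$, $L\ge l$, and $S_p$ is $(j,\eta_j,r_L)$-flat, then the subtree of $p$ has at most $C_j2^{j(L-l)}$ nodes at level $L$.*

*Proof.* For $j=0$, take $\eta_0=1/8$. Flatness gives $\operatorname{diam}S_p<r_L$, so the subtree contains no pair of siblings down to level $L$. Thus $C_0=1$ works.

Let $j\ge1$. Choose an integer $s$ with $C_{j-1}\le2^{s-1}$, and put
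$$\delta=\eta_{j-1}2^{-s},\qquad\eta=\eta_j=\delta/64.$$
Let $E$ be the subspace given by the flatness of $S_p$. Call a node $q$ of the subtree at level $m\le L$ *thin* if some unit vector $v\in E$ satisfies
$$|\langle x-y,v\rangle|\le\delta r_m/2\quad\text{for all }x,y\in S_q.$$
Otherwise call it *thick*.

**Thin nodes have few descendants.** For a thin node put $E'=E\cap v^\perp$. For $x,y\in S_q$,
$$\operatorname{dist}(x-y,E')\le\delta r_m/2+2\eta r_m\le\eta_{j-1}r_{m+s}.$$
By induction, $q$ has at most $C_{j-1}2^{(j-1)s}\le2^{js}/2$ descendants at level $m+s$.

**There are few thick nodes.** Partition $E$ into a grid of cubes of diameter $\eta r_m$. The *pattern* of a level-$m$ node $q$ is the set of cubes that meet $\pi S_q$. Since $\operatorname{diam}S_p\le2r_l$ and $\operatorname{diam}S_q\le2r_m$, there are at most $C2^{j(m-l)}$ possible patterns.

Suppose $q$ is thick and $q'\ne q$ has the same pattern. For each $x\in S_q$ there is $x'\in S_{q'}$ with $|\pi(x-x')|\le\eta r_m$. Flatness then gives $|x-x'|\le2\eta r_m$.

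Let $i\le m$ be the first level at which the paths to $q$ and $q'$ differ, and let $z$ be the point of the older of the two siblings there. By (I1) and (I2), one of $S_q,S_{q'}$ lies inside $B(z,r_i)$ and the other lies outside. Consequently
$$\big||x-z|-r_i\big|\le2\eta r_m\quad\text{for all }x\in S_q.$$
Expanding $|x-z|^2-|y-z|^2$ about $x_q$ gives
$$2|\langle x-y,x_q-z\rangle|\le8\eta r_ir_m+r_m^2\quad\text{for all }x,y\in S_q.$$

We have $|x_q-z|\ge r_i/2$. By flatness, the unit vector along $x_q-z$ is within $2\eta$ of $E$, and hence within $4\eta$ of a unit vector $v\in E$. It follows that
$$|\langle x-y,v\rangle|\le(16\eta+2^{i-m})r_m\quad\text{for all }x,y\in S_q.$$
Since $q$ is thick and $16\eta=\delta/4$, we get $2^{i-m}>\delta/4$. Thus $q$ and $q'$ have a common ancestor a bounded number of levels above them. Only boundedly many nodes can therefore share the pattern of a thick node, and level $m$ has at most $C2^{j(m-l)}$ thick nodes.

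**Conclusion.** Let $N_m$ be the number of nodes of the subtree at level $m$. For $m+s\le L$,
$$N_{m+s}\le\tfrac122^{js}N_m+Cb^s2^{j(m-l)}.$$
Also $N_m\le b^s$ for $l\le m<l+s$. Hence $N_m2^{-j(m-l)}$ is bounded in terms of $j$ and $D$. ∎

### C.3 Proof of Theorem 3.3

We first design a labeled tree, and then realize it by inversion in the unit sphere and a small perturbation.

**The labeled tree.** The tree is built from chains. A chain starts at a node of some level $m_0-1$. It carries an affine subspace $F$ whose point $f$ nearest to the origin satisfies $|f|\le2^{m_0-1}$. The root starts a chain with $F=\mathbb R^d$ and $m_0=1$.

If $\dim F=0$, continue the chain to level $L$ without branching. Otherwise, choose a unit vector $e$ parallel to $F$, and for $m_0\le m\le L$ put
$$t_m=\sqrt{4^m-|f|^2},\qquad y_m=f+t_me,\qquad\beta_m=\frac{t_m^2-|f|^2}{2t_m}.$$
Set $\beta_{m_0-1}=0$. Then $|y_m|=2^m$, the numbers $\beta_m$ increase strictly, and $\beta_m<t_m$. Give the chain node at level $m-1$ two children.

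- The older child continues the chain and has label $y_m$.
- The younger child starts a chain with $F_m=\{y\in F:\langle y,e\rangle=s_m\}$, where $\beta_{m-1}<s_m<\beta_m$.

The new chain is admissible, since $\operatorname{dist}(0,F_m)^2=|f|^2+s_m^2<4^m$. A path may take the younger child at any set of at most $d$ levels. Hence level $L$ has $\sum_{t\le d}\binom Lt$ nodes. Give each of them one child.

For $y\in F$ we have
$$\langle y,y_m\rangle-\tfrac12|y_m|^2=t_m\big(\langle y,e\rangle-\beta_m\big).$$
This is positive for every label $y$ below the older child, and negative for every label below the younger child. Put $a=y/|y|^2$ and $a_m=y_m/|y_m|^2$. Then $|a_m|=r_m$ and
$$|a-a_m|^2-r_m^2=\frac{|y_m|^2-2\langle y,y_m\rangle}{|y|^2|y_m|^2}.\tag{C.2}$$
So $a$ lies strictly inside $B(a_m,r_m)$ in the first case, and strictly outside in the second.

**Realization.** The *cell* of a node is the set of points routed through it. We place the nodes from the top down, and give each node $p$ an *anchor* $z_p$ in the interior of its cell. The root and its anchor are at $0$.

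An only child is placed at its parent's anchor and inherits that anchor. If $p$ has two children, place the older at $z_p+a_m$. The boundary of its ball passes through $z_p$. Give the older and younger child the anchors $z_p+\epsilon a_m$ and $z_p-\epsilon a_m$, respectively, and place the younger at its anchor. For small $\epsilon>0$, both anchors are interior to their cells.

All anchors can be kept in an arbitrarily small ball about $0$. The finitely many strict inequalities from (C.2) then survive translation by anchors. Moreover, the descendants of a younger child at level $m$ lie within $r_m/2$ of an anchor, and so lie in that child's ball. Each node is therefore placed in the cell of its intended parent.

Streaming the points level by level, with older siblings first, produces the required tree. Its nodes at level $L+1$ are at anchors. ∎

### C.4 Proof of Proposition 3.4

**(a)** Stream the tree depth first, completing each subtree to level $L$ before creating the next sibling. While the subtree of $p\in Q_l$ is being built, the points routed to $p$ form a fixed interval. Put $r=r_{l+1}$, and say that $p$ has *type* $\lambda$ if this interval has length $\lambda r$. The root, placed at $0$, has type $4$.

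In translated coordinates, create children in the following order.

| Type | Interval | Children | Their intervals when created | Their types |
|---|---|---|---|---|
| 4 | $[-2r,2r]$ | $0,\ r,\ -r$ | $[-r,r]$, $[r/2,2r]$, $[-2r,-r/2]$ | 4, 3, 3 |
| 3 | $[-3r/2,3r/2]$ | $0,\ r,\ -r$ | $[-r,r]$, $[r/2,3r/2]$, $[-3r/2,-r/2]$ | 4, 2, 2 |
| 2 | $[0,2r]$ | $0,\ r$ | $[0,r]$, $[r/2,2r]$ | 2, 3 |

Shift the children slightly, so that they are interior to the parent's interval and more than $r$ apart. The tree is finite, so the resulting changes in all interval lengths can be made arbitrarily small. The same placements then remain possible.

In each row, the children's types sum to at least $5/2$ times the parent's type. The types at level $L$ thus sum to at least $4(5/2)^L$, and each is at most $4$.

**(b)** Fix $B(o,r_L)$ and define active nodes and forks as in C.1, with $J=5$. Consider a fork on an active path, with children at level $m$. Let $x$ be the point of the child on the path, and $x'$ that of another active child.

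Both points are within $2r_m$ of $o$. By (3.1), their distances to $o$ differ by at most $2r_L$. Hence
$$\big||x-o|^2-|x'-o|^2\big|\le8r_Lr_m.$$
Put $a=(x-o)/r_m$ and $a'=(x'-o)/r_m$. Since $|a-a'|>1$ and $r_L\le r_m/32$,
$$\langle a',a-a'\rangle=\tfrac12\big(|a|^2-|a'|^2-|a-a'|^2\big)\le-\tfrac38.$$

Let $y$ be the point of the chosen off-path child at a deeper fork, let $m'$ be its level, and put $a''=(y-o)/r_{m'}$. By (3.1), $|y-x|\le|y-x'|$, which gives
$$\langle a'',a-a'\rangle\ge-4r_L/r_{m'}\ge-\tfrac18.$$
As $|a-a'|\le4$, it follows that $|a''-a'|\ge1/16$. These vectors lie in $B(0,2)$, so a path has at most $65^D$ forks by Lemma B.1. The ball therefore contains at most $b^{65^D+5}$ nodes of $Q_L$. ∎

### C.5 Proof of Proposition 3.5

The matrix $(2^{-|l-m|})_{l,m\le L}$ is positive definite, and so is its average with the identity. Hence there are unit vectors $u_1,\dots,u_L\in\mathbb R^L$ with $\langle u_l,u_m\rangle=2^{-|l-m|-1}$ for $l\ne m$. The points $a_l=r_lu_l$ satisfy $|a_l-a_m|=r_l$ for $m>l$.

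Put $\zeta_l=10^{-l}r_L$. For a word $\sigma\in\{+,-\}^m$ with $m\le L$, put $z_\sigma=\sum_{l\le m}\sigma_l\zeta_lu_l$. Index a complete binary tree by these words, with the root at $0$. For $\sigma$ of length $l-1$, place the older child $\sigma+$ at $z_\sigma+a_l$ and the younger child $\sigma-$ at $z_{\sigma-}$.

Let $x$ be the point of a strict descendant of $\sigma\pm$, or of the node $\sigma-$ itself. With the corresponding sign,
$$x-x_{\sigma+}=w\pm\zeta_lu_l+e,\qquad|e|\le\zeta_l/9,$$
where $w=-a_l$ or $w=a_m-a_l$ for some $m>l$. In either case $|w|=r_l$ and $\langle w,u_l\rangle\le-\frac78r_l$. Therefore
$$|w+\zeta_lu_l|\le r_l-\zeta_l/2,\qquad|w-\zeta_lu_l|\ge r_l+\zeta_l/2.$$
So $\sigma+$ covers its own descendants and no point in the subtree of $\sigma-$. Since $|z_\sigma|\le r_L/9$ for every word, $\sigma-$ also covers its own descendants. Streaming level by level, with older siblings first, produces this tree, and $|Q_L|=2^L$.

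The points form $L+1$ clusters of radius at most $r_L/9$ around $0,a_1,\dots,a_L$, so $\kappa_L\le L+1$. Up to absolute factors, their distances are as follows.

- A point in the cluster of $a_l$ is at distance $r_l$ from the points in the clusters of $0$ and of $a_m$, $m>l$.
- Two points in one cluster are at distance $\zeta_i$, where $i$ is the first position at which their words differ or one word has no letter.

Thus the set is bi-Lipschitz equivalent, with an absolute constant, to the leaves of a weighted tree with at most three children per node. The distance between two leaves is the weight of their last common ancestor, and the weights at least halve in each generation. Such a space has an absolutely bounded doubling constant. ∎

### C.6 Proof of Theorem 3.8

For a Borel set $Z$, let $M_l(Z)$ be a deterministic upper bound on the number of nodes of level less than $l$ whose balls meet $Z$. By Lemma 2.1(3), at most $KM_l(Z)$ stream points in $Z$ ever stop at such levels. Since $\ell_t$ is nondecreasing in $t$ and the next point is independent of the tree,
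$$n\,\mathbb E\,\mu\{x\in Z:\ell_n(x)<l\}\le\sum_{t=1}^n\mathbb E\,\mu\{x\in Z:\ell_t(x)<l\}\le KM_l(Z).\tag{C.3}$$

Partition $\mathbb R^D$ into half-open cubes $Z$ of side $r_l$. For $m<l$, the level-$m$ nodes whose balls meet $Z$ lie in a ball of radius $(1+\sqrt D)r_m$. Theorem 3.1 with $d=D$ therefore allows $M_l(Z)=Cl^{D+1}$.

Let $3Z$ be the concentric cube of triple side. For $\mu(Z)>0$, put $n_Z=\lceil l^{D+3}/\mu(3Z)\rceil$. By (C.3),
$$\sum_Z\mathbb E\,\mu\{x\in Z:\tau_l(x)>n_Z\}\le Cl^{-2}\sum_Z\mu(3Z)\le C3^Dl^{-2}.$$
For $x\in Z$ we have $B(x,r_l)\subset3Z$, and so $n_Z\,\mu(B(x,r_l))\le2l^{D+3}$. The Borel–Cantelli lemma, applied jointly to the stream and to $x$, gives the upper bound in (3.2).

If $\tau_l(x)\le n$, one of the first $n$ points lies in $B(x,r_l)$. A union bound gives
$$\Pr\big(\tau_l(x)\,\mu(B(x,r_l))<l^{-2}\big)\le l^{-2},$$
and Borel–Cantelli gives the lower bound.

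By (3.2), $\ell_n(x)\to\infty$, and $l^{-1}\log_2\tau_l(x)\to\dim_\mu(x)$ where this dimension exists. The last claim follows from $\tau_{\ell_n(x)}(x)\le n<\tau_{\ell_n(x)+1}(x)$. ∎

### C.7 Proof of Theorem 3.9

**Typical depth.** Theorem 3.2 and (C.3) with $Z=\mathcal X$ give $\Pr(\ell_n(X)<l)\le C2^{dl}/n$. A union bound gives $\Pr(\ell_n(X)\ge l)\le nA2^{-dl}$. Since $n=2^{dh}$, these prove (3.3).

Put $t_*=\sqrt{2h/(k+1)}$, so that $n=2^{d(k+1)t_*^2/2}$.

**Upper bound on the height.** Suppose a node $v$ exists at level $\lceil h\rceil+t+2$. For $1\le j\le t$, its ancestor $p$ at level $\lceil h\rceil+j$ has a grandchild. By Lemma 2.1(4), the children of $p$ have refused at least $k$ points. Together with $x_p$, this gives $k+1$ stream points within $2r_{\lceil h\rceil+j}$ of $x_v$.

The positions of all these points in the stream are distinct from one another and from that of $x_v$. A union bound over the positions gives
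$$\Pr\big(H_n\ge\lceil h\rceil+t+2\big)\le n\prod_{j=1}^t\big(C2^{-dj}\big)^{k+1}\le2^{-d(k+1)(t^2-t_*^2)/2+Ct}.$$
This tends to zero for $t=\lceil t_*+C'\rceil$, if $C'$ is large enough.

**Starting nodes for the lower bound.** Fix $\gamma>0$ and consider the tree after $n_1=\lfloor n/2\rfloor$ points. By (3.3) and Markov's inequality, there is $w$ such that
$$\mu\{x:|\ell_{n_1}(x)-h|\le w\}\ge\tfrac12$$
with probability at least $1-\gamma$. Condition on such a tree, and let $U_p$ be the set of points of $\mathcal X$ that stop at $p$. These sets are disjoint.

If the level of $p$ is within $w$ of $h$, then $\mu(U_p)\le C_w/n$. The sets with $\mu(U_p)<1/(2n)$ have total mass at most $1/4$. Hence at least $c_wn$ nodes have level within $w$ of $h$ and satisfy
$$\frac1{2n}\le\mu(U_p)\le\frac{C_w}n.$$

Fix such a node $p\in Q_l$. For large $n$, Lemma B.3 gives a projection $\pi$ onto a $d$-dimensional subspace with $|\pi(x-y)|\ge|x-y|/2$ on $U_p$. Cover $\pi U_p$ by boundedly many cubes of diameter $r_l/2$, and choose the heaviest under the projection of $\mu|_{U_p}$. Then repeatedly choose the heaviest of the $2^d$ dyadic subcubes. The preimages in $U_p$ are nested sets $Z_0\supset Z_1\supset\cdots$ with
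$$\operatorname{diam}Z_j\le r_{l+j},\qquad\mu(Z_j)\ge c\,2^{-dj}/n.$$

**Growing a long path.** Continue the stream by an independent Poisson number of points with mean $n/4$. With probability tending to one, the total number of points is then at most $n$.

Put $N=(k+1)t+2K$ and $j(s)=2+\lceil s/(k+1)\rceil$. Let $G_p$ be the event that exactly $N$ new points fall in $U_p$, and that the $s$-th of them lies in $Z_{j(s)}$ for every $s$. These events are independent for distinct $p$.

We claim that on $G_p$ the new points in $U_p$ build a single path $q_1,q_2,\dots$ below $p$. Points outside $U_p$ can neither create nor enter a new child of $p$. Suppose the claim holds up to some time. For $i\ge2$, the estimate $\mathrm{cf}(q_{i-1})$ starts at zero, so $q_i$ refuses exactly $k$ points before accepting one.

Consequently, if the $s$-th point creates $q_i$, then $s\ge(i-2)(k+1)$, and hence $j(s)\ge i$. All later points in $U_p$ lie in $Z_{j(s)}$, whose diameter is at most $r_{l+i}$. They are therefore covered by $q_i$, and the claim follows by induction.

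At most $K$ points stop at each of $p$ and $q_1$. So on $G_p$ the path has length at least $t$, and the height is at least $h-w+t$.

Since $\sum_{s\le N}j(s)=(k+1)t^2/2+O(t)$, for $t\ge2$ we have
$$\Pr(G_p)=\frac{e^{-n\mu(U_p)/4}}{N!}\prod_{s=1}^N\frac{n\,\mu(Z_{j(s)})}4\ \ge\ e^{-C_w}\,2^{-d(k+1)t^2/2-Ct\log t}.$$
Take $t=\lfloor t_*-C''\log h\rfloor$, where $C''$ is large and independent of $w$. Then $n\Pr(G_p)\to\infty$ uniformly over the chosen nodes. By independence, some $G_p$ occurs with probability tending to one. Since $\gamma$ was arbitrary, $H_n\ge h+t_*-O(\log h)$ with probability tending to one. ∎
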